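# The Limits of Index-Based Pricing with Limited Supply

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller has $k$ identical items and posts a price to each of $n$ agents, whose values are drawn independently from an unknown distribution on $[0,1]$. Babaioff, Dughmi, Kleinberg and Slivkins gave an index strategy that comes within $\tilde O(k^{2/3})$ of the optimal auction on regular distributions. We determine how far any index strategy can improve on this. In such a strategy every price has a score computed from its own sales record, and the top-scoring price is offered. Scores may use $k$, $n$ and shared randomness, but not the current round or stock.

For regular distributions, the best worst-case loss of an index strategy is $\sqrt k+k/n^{1/3}$, up to factors $k^{o(1)}$ and $\log^2 n$. For monotone hazard rate distributions and constant $k/n$, the best exponent of $k$ is $3/5$ if $k/n>1/e$, and at most $1/2$ otherwise. At $k=n$, both rates are polynomially worse than those of unrestricted strategies. For irregular distributions and $k/n$ bounded away from $1$, every index strategy loses $\Omega(k)$ in the worst case.

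The polynomial lower bounds cannot follow from indistinguishability alone, because other strategies solve the hard instances. We compare scores across instances instead, using a second-moment argument from the planar Kakeya problem.

## 1 Introduction

Suppose a ferry operator has $k$ cabins to sell and expects $n$ inquiries. She does not know the demand, so she lists some candidate fares and keeps a separate record for each. Each record yields a score, and each customer is quoted the fare with the best score.

Babaioff, Dughmi, Kleinberg and Slivkins [3] showed that this design copes with limited supply. Their strategy $\mathtt{CappedUCB}$ comes within $O((k\log n)^{2/3})$ of the best fixed price on every distribution, and of the optimal auction on regular ones. They ask whether their lower bounds extend to regular distributions, and whether the comparison with the optimal auction extends to irregular ones. They also note that their strategy never uses data from one price to evaluate another, and ask how much such data could help.

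Later work obtained better guarantees from other designs. We ask whether it was necessary to leave index strategies.

**Our model.** There are $k\le n$ items, and we write $\rho=k/n$. Agents arrive one at a time, with independent values drawn from an unknown *demand distribution* $F$ on $[0,1]$. An agent buys one item if her value is at least the posted price. The seller observes only this decision.

The *loss* of a strategy is the expected revenue of the optimal offline auction for $F$ [14] minus the strategy's expected revenue. Its *regret* is defined in the same way against the best fixed price. Loss is always at least regret.

An *index strategy* consists of a finite set $\mathcal P\subset(0,1]$ and a function $I_p:\{0,1\}^*\to\mathbb R$ for each $p\in\mathcal P$. The index of $p$ is $I_p$ applied to the outcomes of the earlier offers of $p$. While items remain, the price with the largest index is offered, and ties are broken by a fixed order. The set, the functions and the order may depend arbitrarily on $k$, $n$ and a random seed.

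This formalizes the notion in [3]. It includes $\mathtt{CappedUCB}$, fixed-horizon UCB rules and Gittins indices, on any finite grid. It excludes indices that read the current round or stock, and indices resampled in every round, as in Thompson sampling.

**High-level discussion.** A regular revenue function can have a sharp peak anywhere, so an index strategy needs many prices. It can also be nearly flat, and then exploring many prices is expensive. The difficulty is to show that those prices must be explored in the flat instance. Nothing forces an index to estimate revenue. A strategy might give most prices low indices and reach them only after all others have failed.

We show that low regret rules this out. We pass from a flat instance to a sharp one through successively steeper revenue functions. The suboptimal flank of each one crosses the peaks of the preceding ones. A price on that flank sees only its own sales rate, so it gets the index it had near the old peak. The prices at the new peak must then get indices at least as high.

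A single crossing may account for very few offers. We therefore need many steep lines, each of which collects many offers from its crossings with shallow lines. This is where the Kakeya argument enters.

**Contributions.** All lower bounds are worst-case: the hard distribution may depend on $k$, $n$ and the strategy. *Regular* has Myerson's meaning, and MHR stands for monotone hazard rate. Our main result covers all supply levels.

**Theorem 1.1.**
(a) *For every $\epsilon>0$, all sufficiently large $k$ and all $n\ge k$, every index strategy has loss at least $k^{-\epsilon}(\sqrt k+k/n^{1/3})$ on some regular distribution.*
(b) *Some index strategy has loss $O((\sqrt k+k/n^{1/3})\log^2 n)$ on every regular distribution.*

When $k=\Theta(n)$, no index strategy improves the exponent $2/3$ of [3], although unrestricted strategies achieve $\tilde O(\sqrt n)$ at $k=n$ [16]. For scarcer supply, part (b) does improve the exponent, reaching $1/2$ once $k\le n^{2/3}$.

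The definition of regularity written in [3] is concavity of revenue as a function of price. We call this property *price-concavity*. For this class, $\mathtt{CappedUCB}$ has the best exponent among index strategies at every supply level.

**Theorem 1.2.** *For every $\epsilon>0$, all sufficiently large $k$ and all $n\ge k$, every index strategy has regret at least $k^{2/3-\epsilon}$ on some price-concave distribution.*

For MHR distributions the exponent jumps at $\rho=1/e$.

**Theorem 1.3.**
(a) *Fix $\epsilon>0$ and $\rho_0>1/e$. If $k$ is sufficiently large and $\rho\ge\rho_0$, every index strategy has regret at least $k^{3/5-\epsilon}$ on some MHR distribution.*
(b) *Some index strategy has loss $O(k^{3/5}\log^2 n)$ on every MHR distribution, and loss $O(\sqrt k\log^2 n)$ if also $\rho\le 1/e$.*

Without regularity, index strategies cannot approach the optimal auction at all.

**Theorem 1.4.**
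(a) *Fix $\rho_1<1$. If $k$ is sufficiently large and $\rho\le\rho_1$, every index strategy has loss $\Omega(k)$ on some distribution with at most three values.*
(b) *Fix $\epsilon>0$. If $k$ and $n/k$ are sufficiently large, every index strategy earns at most a $\frac56+\epsilon$ fraction of the optimal revenue on some such distribution.*

## 2 Related Work

**Dynamic pricing.** For unlimited supply, Kleinberg and Leighton [11] established the worst-case rate $\tilde\Theta(n^{2/3})$. Singla and Wang [16] obtained $\tilde O(\sqrt n)$ uniformly over a class containing the regular and the price-concave distributions. This is optimal even for MHR distributions [15]. Dai, Lin and Slivkins [8] prove an $\Omega(n^{3/5})$ bound for all posted-price strategies when revenue is only assumed to decay quadratically from its peak. That class contains irregular distributions, and their bound does not hold for the MHR class of Theorem 1.3.

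Besbes and Zeevi [6] initiated the study of limited supply with unknown nonparametric demand. Wang, Deng and Ye [17] reach the square-root rate for $k=\Theta(n)$ under smoothness and curvature assumptions. Badanidiyuru, Kleinberg and Slivkins [4] come within $\tilde O(k^{2/3})$ of the best dynamic pricing policy on arbitrary distributions. Theorem 1.4 holds against their benchmark as well, so it separates their algorithms from all index strategies.

**Index policies.** The closest work is by Gore and Kalyanakrishnan [10]. They show that, in finite-armed bandits, indices computed from an arm's own history and updated only when it is pulled cannot give polylogarithmic regret. Their obstruction is that a waiting arm cannot sense time. It disappears when the horizon is known, as it is here. Lemma 3.1 is a form of the replay property that they use. Lemma 3.2 is in the spirit of the prevailing charges in Weber's proof [18] of the Gittins index theorem [9]. Lattimore and Szepesvári [13] show that optimistic algorithms are asymptotically suboptimal in linear bandits. Our lower bounds make no assumption of optimism.

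**Other work.** The second-moment calculation in Claim 4.3 adapts Córdoba's argument for the Kakeya maximal function [7]. Section 5 builds on the index and analysis of [3], which descend from $\mathtt{UCB1}$ [2].

## 3 Preliminaries

Let $S(p)=\Pr[v\ge p]$ be the *sales rate* and $R(p)=pS(p)$ the *revenue function*. Let $P(q)=\max\{p\in[0,1]:S(p)\ge q\}$ and $g(q)=qP(q)$. A distribution is:

- *regular* if $g$ is concave on $[0,1]$;
- *MHR* if $-\log S$ is convex where $S>0$;
- *price-concave* if $R$ is concave on $[0,1]$.

Convexity of $1/S$ where $S>0$ implies regularity, so MHR distributions are regular. We use two standard facts (see [19] and the appendices of [3]). For regular $F$, the optimal auction earns at most $n\max_{q\le\rho}g(q)$. For MHR $F$, the maximizer of $R$ has sales rate at least $1/e$.

**Tapes.** Give each price $p$ a *tape* of independent uniform variables $\omega_{p,1},\omega_{p,2},\dots$ in $[0,1]$. The $j$-th offer of $p$ sells if $\omega_{p,j}\le S(p)$. This couples the runs on all distributions. The *uncapped run* follows the index rule for all $n$ rounds and ignores the supply. Let $N_p$ be its number of offers of $p$, and let $N(W)=\sum_{p\in\mathcal P\cap W}N_p$.

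In the next two lemmas, the seed and the tapes are fixed.

**Lemma 3.1.** *Suppose two distributions have the same sales rates on a set $Q$ of prices. Stop their runs at any two times, and list the offers in $Q$ made by each, with their outcomes. Then one list is a prefix of the other.*

*Proof.* Whenever a price in $Q$ is offered, it is the top-ranked price in $Q$. That ranking, and the resulting outcome, are determined by the earlier entries of the list. ∎

Fix a *level* $\lambda$. Read tape $p$ at sales rate $s$, and let $T_p(s)$ be the least $j<n$ such that the index after $j$ outcomes is below $\lambda$. If there is no such $j$, let $T_p(s)=n$. We call $T_p(S(p))$ the *quota* of $p$ under $F$, and write
$$T_F(W)=\sum_{p\in\mathcal P\cap W}T_p(S(p)).$$
For a fixed seed and a fixed $F$, the quotas of different prices depend on different tapes and are therefore independent.

**Lemma 3.2.** *In the uncapped run, either $N_p\le T_p(S(p))$ for all $p$, or $N_p\ge T_p(S(p))$ for all $p$.*

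*Proof.* If the first alternative fails, then in some round a price is offered after receiving exactly its quota. Its index is below $\lambda$, so all indices are below $\lambda$. No price can then be short of its quota. ∎

## 4 The main technical result: the lower bounds in Theorems 1.1–1.3

We treat the three classes together. Fix an integer $m\ge5$. In the MHR case, also fix $s_0$ with $1/e<s_0<\min(\rho_0,1/2)$. Define a function $\sigma$, a zoom factor $M$, a width $w_0$ and a height $B$ as follows.

| class | $\sigma(p,y)$ | $M$ | $w_0$ | $B$ |
|---|---|---|---|---|
| regular | $\rho/(4p-y)$ | $(k\rho^2)^{1/(3m+1)}$ | $M^{-1}$ | $\rho M^{-m-1}$ |
| price-concave | $\rho(1+y)/(4p)$ | $k^{1/(3m+1)}$ | $M^{-1}$ | $M^{-m-1}$ |
| MHR | $s_0e^{y+1-4p/3}$ | $k^{1/(5m+1)}$ | $M^{-m-1}$ | $M^{-2m-1}$ |

Put $w_i=w_0M^{-i}$. In every row,
$$kB^2=M^{m-1}.\tag{1}$$

**Proposition 4.1.** *Assume $k\rho^2\ge k^{1/m}$ in the regular case, and $\rho\ge\rho_0$ in the MHR case. For sufficiently large $k$, every index strategy has regret greater than $kB/M^2$ on some distribution in the class.*

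Throughout this section, asymptotic notation refers to $k\to\infty$. It is uniform in $n$ and the strategy, and its constants may depend on $m$ and $\rho_0$. The hypotheses give $M\ge k^{\Omega(1)}$, so $M$ dominates every fixed power of $\log k$.

*Proof of Theorems 1.1(a), 1.2 and 1.3(a).* In the three rows, $kB/M^2$ equals
$$kn^{-1/3}M^{-8/3},\qquad k^{2/3}M^{-8/3},\qquad k^{3/5}M^{-13/5}.$$
Since $M^3\le k^{1/m}$, taking $m>1/\epsilon$ gives Theorems 1.2 and 1.3(a).

For Theorem 1.1(a), note that $kn^{-1/3}=\sqrt k\,(k\rho^2)^{1/6}$. If $k\rho^2\ge k^{1/m}$, this term dominates $\sqrt k$ and the proposition suffices. Otherwise $\rho=o(1)$ and $kn^{-1/3}\le k^{1/2+1/(6m)}$, so the $\Omega(\sqrt k)$ bound of Lemma A.1 suffices. ∎

### 4.1 The hard distributions

The *tent* with slope $a$, offset $b$ and center $c$ has *profile* $y(p)=b-a|p-c|$ and sales rate
$$S(p)=\begin{cases}\min\{1,\sigma(p,y(p))\}, & 0<p\le 4/5,\\ 5(1-p)\,S(4/5), & 4/5\le p\le 1.\end{cases}$$
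We only use parameters satisfying
$$B/w_0\le a\le 2B/w_{m-1},\qquad |b|\le(11m+1)B,\qquad 3/4\le c\le 3/4+5w_0.$$
Thus $|b|=o(a)$ and $a\le2/M$. In the regular case $a\le 2\rho/M$, and in the MHR case $a\ge Mw_0$. For $p\in[0.7,0.8]$ and $|y|\le 0.1$, all three rows satisfy
$$\sigma=\Theta(\rho),\qquad \sigma\le 2/3,\qquad 0<\partial\sigma/\partial y=O(\rho).\tag{2}$$

**Lemma 4.2.** *Each tent belongs to the class of its row. For $0<w\le w_0$, every index strategy satisfies, on this tent,*
$$\mathrm{Regret}\ \ge\ \Omega(\rho aw)\cdot \mathbb E\big[n-N([c-w,c+w])\big]-O(1).$$

*Proof.* First consider prices in $[0,4/5]$.

- In the regular case, $1/S=\max\{1,(4p-y(p))/\rho\}$. The function $4p-y(p)$ is convex and increasing, and its value at $0$ is $ac-b\in(0,\rho)$.
- In the price-concave case, $R=\min\{p,\rho(1+y(p))/4\}$ is concave and vanishes at $0$, so $S=R/p$ is nonincreasing.
- In the MHR case, $-\log S=\max\{0,\,4p/3-y(p)-\log(es_0)\}$. The second term is convex, increasing, and negative at $0$.

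On $[4/5,1)$, the function $R$ is concave, and $1/S$ and $-\log S$ are convex. At $4/5$ the hazard rate $-S'/S$ jumps up from at most $4/3+o(1)$ to $5$, which preserves each property. This proves membership.

The logarithmic derivative of $p\,\sigma(p,y(p))$ in the three rows is
$$\frac{\pm ac-b}{p(4p-y(p))},\qquad \frac{\pm a}{1+y(p)},\qquad \pm a+\frac1p-\frac43,$$
where $\pm$ is the sign of $c-p$. Each expression has that sign on $(0,4/5]$ and has magnitude $\Omega(a)$ on $[0.7,0.8]$. For the third expression this uses $w_0=o(a)$. Hence $R$ increases up to $c$ and decreases afterwards, and $R(c)-R(p)=\Omega(\rho aw)$ whenever $|p-c|\ge w$.

Finally, $S(c)\le(1-\Omega(1))\rho$. For $X\sim\mathrm{Bin}(n,S(c))$ this gives
$$\mathbb E(X-k)^+\le \mathrm{Var}(X)/(k-\mathbb EX)=O(1).$$
So the fixed price $c$ earns $nR(c)-O(1)$. The strategy earns at most the revenue of its uncapped run, which is $\mathbb E\sum_pN_pR(p)$ in expectation. ∎

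### 4.2 Analysis of an arbitrary index strategy

Suppose, for a contradiction, that an index strategy has regret at most $kB/M^2$ on every tent.

**Chains of tents.** For each $j=1,\dots,\lfloor M^m/3\rfloor$, define a *chain* of centers
$$c_0=\tfrac34,\qquad c_1=c_0+3w_0+3jw_m,\qquad c_i=c_{i-1}+3w_{i-1}\quad(2\le i\le m),$$
and *windows* $W_i=[c_i-w_i,c_i+w_i]$. We suppress $j$ in the notation. All windows lie within $5w_0$ of $3/4$, and the final windows $W_m$ of different chains are disjoint. Also,
$$2w_{i-1}\le c_i-p\le5w_{i-1}\qquad\text{for all }p\in W_{i-1}.\tag{3}$$
In particular, $W_{i-1}$ lies strictly to the left of $W_i$.

Let $A_i=B/w_{i-1}$ for $i\ge1$, and $B_i=(11i+1)B$ for $i\ge0$. The random tent $F_i$ has center $c_i$ and offset uniform on $[-B_i,B_i]$. For $i\ge1$ its slope is independent and uniform on $[A_i,2A_i]$. The slope of $F_0$ is $A_1$, and $F_0$ is common to all chains. All tents are independent of the seed and the tapes.

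The slope of $F_i$ times $w_i$ is at least $B/M$. By (1), $kB/M^2=\sqrt k\,M^{(m-5)/2}\ge1$. Lemma 4.2 therefore gives
$$\mathbb E_{F_i}[n-N(W_i)]=O(n/M)\qquad(0\le i\le m).\tag{4}$$
Sum over $i$, average over the chains, and fix a seed for which this average is $O(n/M)$. By Markov's inequality, (4) holds for this seed on at least half of the chains, with a larger constant. Call these chains *good*. From now on the strategy is deterministic.

**Choosing the level.** Only finitely many pairs of a price and a history matter. Replacing indices by ranks, we may assume that all these pairs have distinct indices, without changing any run.

Let $\lambda$ be the largest index value for which
$$\Pr[T_{F_0}(\mathcal P)\ge n]\ge\tfrac12.\tag{5}$$
It exists because the smallest index value qualifies. Let $p_\lambda$ be the price to which the value $\lambda$ belongs. Raising the level to the next index value, or to $+\infty$, affects only the quota of $p_\lambda$. Hence, at level $\lambda$,
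$$\Pr[T_{F_0}(\mathcal P\setminus\{p_\lambda\})\ge n]<\tfrac12.\tag{6}$$
All quotas below refer to this level. Our goal is to contradict (6).

**From shallow tents to steep ones.**

**Claim 4.3.** *On a good chain, $\theta_i:=\Pr[T_{F_i}(W_i)\ge n/2]=\Omega(\log^{-i}k)$ for $0\le i\le m$.*

*Proof.* If $T_{F_0}(\mathcal P)\ge n$, then no price exceeds its quota: the second alternative in Lemma 3.2 would force equality everywhere. By (4), $N(W_0)\ge n/2$ with probability $1-o(1)$. So (5) gives $\theta_0\ge1/3$.

Now let $i\ge1$ and assume the claim for $i-1$. Write $W=W_{i-1}$, $A=A_i$ and $\theta=\theta_{i-1}$.

*Step 1: thicken the old profiles.* Put $\delta=B/k^2$ and $L=2B_{i-1}/\delta$, an integer of size $O(k^2)$. By averaging, there are a slope $a'$ and offsets $b_1<\dots<b_L$ in $[-B_{i-1},B_{i-1}]$, spaced by $\delta$, such that the corresponding tents $G_l$ with center $c_{i-1}$ satisfy
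$$\frac1L\sum_l\Pr[T_{G_l}(W)\ge n/2]\ge\theta.$$
Their profiles are $b_l+h(p)$, where $h(p)=-a'|p-c_{i-1}|$. Since $a'\le A$, the function $h$ is $A$-Lipschitz and takes values in $[-B,0]$ on $W$. Define
$$E_{l,p}=[\,b_l+h(p),\ b_l+h(p)+\delta\,).$$

For each $l$, visit the prices of $\mathcal P\cap W$ in a fixed order. Read each tape at its rate under $G_l$ until its quota is reached, and stop as soon as $\lceil n/2\rceil$ entries have been read in total. Call $l$ *active* if this total is reached and no entry read from a tape $p$ lies between $\sigma(p,b_l+h(p))$ and $\sigma(p,b_l+h(p)+\delta)$.

Each entry read is a fresh uniform variable. By (2), the last condition fails with probability $O(n\rho\delta)=O(1/k)$. The expected number of active $l$ is therefore at least $L(\theta-O(1/k))$.

For active $l$, let $\mu_l(p)$ be the fraction of the entries that came from tape $p$, so that $\sum_p\mu_l(p)=1$. Those entries give the same outcomes at every height in $E_{l,p}$. Hence
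$$T_p(\sigma(p,z))\ge\mu_l(p)\,n/2\qquad\text{for all }z\in E_{l,p}.\tag{7}$$

*Step 2: cross them with a new profile.* Let $y$ be the profile of $F_i$. On $W$ it is the line $y(p)=b-a(c_i-p)$. Define
$$Z=\sum_{l\text{ active}}\ \sum_{p\in\mathcal P\cap W}\mu_l(p)\,\mathbf 1\{y(p)\in E_{l,p}\}.$$
For a fixed $p$, the intervals $E_{l,p}$ are disjoint. So (7) gives $T_{F_i}(W)\ge Zn/2$.

Condition on the tapes. By (3), $0\le a(c_i-p)\le10B$. Given $a$, the height $y(p)$ is thus uniform on an interval of length $2B_i$ containing $[-B_{i-1}-B,\,B_{i-1}+B]$, which in turn contains every $E_{l,p}$. So each event $\{y(p)\in E_{l,p}\}$ has probability $\pi=\delta/(2B_i)$, even conditionally on $a$.

Consider two such events, for $(l,p)$ and $(l',p')$, with $d=|l-l'|\ge2$. If both occur, then
$$\big|a(p-p')-(l-l')\delta-h(p)+h(p')\big|<\delta.$$
Since $a\le2A$ and $h$ is $A$-Lipschitz, this requires $3A|p-p'|\ge(d-1)\delta$. It also confines $a$ to an interval of length $2\delta/|p-p'|\le6A/(d-1)$. The joint probability is therefore at most $6\pi/(d-1)$. For $d\le1$ we bound it by $\pi$. Each $\mu_l$ has total mass one, so
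$$\mathbb E[Z^2\mid\text{tapes}]\le\sum_{l\text{ active}}\pi\Big(3+2\sum_{d=2}^L\frac6{d-1}\Big)=O(\log k)\,\mathbb E[Z\mid\text{tapes}].$$

Now average over the tapes. Since $\pi L=B_{i-1}/B_i\ge1/12$, we have $\mathbb EZ\ge\theta/13$. The Paley–Zygmund inequality gives
$$\Pr[T_{F_i}(W)\ge\theta n/52]\ \ge\ \Pr[Z\ge\tfrac12\mathbb EZ]\ \ge\ \frac{(\mathbb EZ)^2}{4\,\mathbb EZ^2}=\Omega(\theta/\log k).\tag{8}$$

*Step 3: move to the new peak.* By (4) and Markov's inequality, the run on $F_i$ makes fewer than $\theta n/52$ offers outside $W_i$, except with probability $O(1/(M\theta))=o(\theta/\log k)$.

Suppose this holds and $T_{F_i}(W)\ge\theta n/52$. Since $W$ is disjoint from $W_i$, some price in $W$ falls short of its quota. By Lemma 3.2, no price exceeds its quota. Therefore $T_{F_i}(W_i)\ge N(W_i)\ge n/2$. With (8), this gives $\theta_i=\Omega(\theta/\log k)$. ∎

**Back to the shallow tent.** Let $u=\lceil1/(\rho B^2)\rceil$. By (1), $u\le n/2$ and $uM^{m-1}\ge n$.

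**Claim 4.4.** *For every good chain and every realization $G$ of $F_0$,*
$$\Pr[T_G(W_m)\ge u]=\Omega(\log^{-2m}k).$$

*Proof.* Some realization $F$ of $F_m$ has $\Pr[T_F(W_m)\ge u]\ge\theta_m$. On $W_m$, the profiles of $F$ and $G$ are both $O(B)$ in absolute value. By (2), their rates $s$ and $s'$ at any price in $W_m$ satisfy
$$\frac{(s-s')^2}{s'(1-s')}=O(\rho B^2).$$

Reading tapes as in Step 1 decides whether the total quota of $W_m$ is at least $u$, using at most $u$ sale outcomes. Let $\Lambda$ be the likelihood ratio of this transcript under $F$ relative to $G$. Under $G$, each outcome multiplies the second moment of the running ratio by at most $1+O(\rho B^2)$. So $\mathbb E_G\Lambda^2=O(1)$. By Cauchy–Schwarz,
$$\theta_m^2\le\mathbb E_G[\Lambda^2]\cdot\Pr[T_G(W_m)\ge u].$$
Claim 4.3 completes the proof. ∎

We can now finish the proof of Proposition 4.1. Fix a realization $G$ of $F_0$. There are $\Omega(M^m)$ good chains whose final windows avoid $p_\lambda$. These windows are disjoint, so their events in Claim 4.4 are independent. The expected number that occur is $\Omega(M^m\log^{-2m}k)\ge2M^{m-1}$.

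By Chebyshev's inequality, at least $M^{m-1}$ of them occur with probability $1-o(1)$. In that case $T_G(\mathcal P\setminus\{p_\lambda\})\ge uM^{m-1}\ge n$. This holds for every $G$, contradicting (6). ∎

**Remark.** Proposition 4.1 remains true if $F$ must be twice differentiable, as in [3]. Round the three corners of $1/S$, $R$ or $-\log S$, according to the class. This preserves membership and changes $F$ arbitrarily little in total variation. For fixed $n$, regret is continuous in that distance.

## 5 The upper bounds (Theorems 1.1(b) and 1.3(b))

When supply is scarce, a regular distribution calls for a precise price only if that price sells out the stock. We therefore use a coarse grid to maximize revenue, and a fine grid whose prices drop out once they appear unable to sell out.

### 5.1 The pricing strategy

Assume $n\ge2$. If price $p$ has been offered $N$ times with average outcome $\hat S$ (taken to be $1$ when $N=0$), set
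$$U(p)=\hat S+\frac\alpha{N+1}+\sqrt{\frac{\alpha\hat S}{N+1}}.$$
We use the following guarantee from [12]; see also [3, Section 4]. For polynomially many prices and a suitable $\alpha=\Theta(\log n)$, with probability at least $1-n^{-2}$, all prices in all rounds satisfy
$$0\le U(p)-S(p)\le O\bigg(\frac{\log n}{N+1}+\sqrt{\frac{S(p)\log n}{N+1}}\bigg).\tag{9}$$

> **Mechanism 1: Two grids.** *Parameter:* $\gamma\in[1/k,1]$. Let $K=\lceil\sqrt k\,\rceil$.
>
> 1. The *coarse* prices are $\mathcal C=\{(1+\gamma)^{-i}:i=0,1,\dots\}\cap[1/k,1]$. Their index is $p\min\{\rho,U(p)\}$.
> 2. The *fine* prices are the multiples of $1/K$ in $(0,1]\setminus\mathcal C$. Their index is $p\rho$ if $U(p)\ge\rho$, and $0$ otherwise.
> 3. While items remain, offer the price with the largest index, breaking ties toward higher prices.

The coarse index is that of $\mathtt{CappedUCB}$, divided by $n$. Note that $|\mathcal C|=O(\gamma^{-1}\log n)$.

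### 5.2 Analysis of the pricing strategy

Let $r\le\rho$ be the largest index obtained when $U$ is replaced by $S$. If $r=0$, Claim 5.2 alone bounds the loss. Otherwise, put $\zeta(p)=1-R(p)/r$.

**Claim 5.1.** *If $r>0$, then for every $\zeta_0>0$ the expected revenue is at least*
$$nr-O(\sqrt k\log^2n)-k\zeta_0-O(\log n)\sum_{p\in\mathcal C:\ \zeta(p)>\zeta_0}\frac1{\zeta(p)}.$$

*Proof.* Let $p_t$ and $X_t$ be the price and outcome in round $t$ of the uncapped run, and let $\Delta(p)=(r-R(p))^+$. Failure of (9) costs $O(1)$ in expectation. When (9) holds, every offered price has index at least $r$, so $p_t\ge r/\rho$. Selling out then earns at least $nr$. Hence the realized revenue is at least $\min\{nr,\sum_tp_tX_t\}$.

Define $\xi_t=p_tX_t\cdot r/\max\{r,R(p_t)\}$. Then $0\le\xi_t\le p_tX_t\le1$. Given the past, $\xi_t$ has mean $r-\Delta(p_t)$ and variance at most $r$. Therefore
$$\mathbb E\Big(nr-\sum_t\xi_t\Big)^+\le\mathbb E\sum_pN_p\Delta(p)+\sqrt k.$$
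It remains to bound $\sum_pN_p\Delta(p)$ when (9) holds. Consider a price with $\Delta(p)>0$ at its last offer.

*Coarse prices.* Here $\Delta(p)\le p(U(p)-S(p))$ and $p^2S(p)\le r$. So (9) gives $N_p=O(r\log n/\Delta(p)^2)$, that is, $N_p\Delta(p)=O(\log n/\zeta(p))$. The prices with $\zeta(p)\le\zeta_0$ contribute at most $nr\zeta_0\le k\zeta_0$ in total.

*Fine prices.* Put $z=1-S(p)/\rho$. From $p\rho\ge r>pS(p)$ we get $\Delta(p)\le\rho z$ and $z>p-r/\rho\ge0$. Since $U(p)\ge\rho$, (9) gives $N_p=O(\log n/(\rho z^2))$, so $N_p\Delta(p)=O(\log n/z)$. The prices with $z\le1/K$ contribute at most $k/K$ in total. The others contribute at most
$$O(\log n)\sum_{\text{fine }p\ge r/\rho}\frac1{\max\{1/K,\ p-r/\rho\}}=O(K\log^2n).\qquad∎$$

**Claim 5.2.** *For regular $F$, the optimal auction earns at most $nr+O(\sqrt k+\gamma\rho k)$. For MHR $F$ and $\rho\le1/e$, it earns at most $nr+\sqrt k$.*

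*Proof.* Let $q^*$ maximize $g$ on $[0,\rho]$, and put $r^*=g(q^*)$ and $p^*=P(q^*)$. The auction earns at most $nr^*\le k$. Rounding $P(\rho)$ down to a multiple of $1/K$ shows that
$$r\ge g(\rho)-\rho/K.\tag{10}$$
For MHR $F$ and $\rho\le1/e$ we can take $q^*=\rho$, which proves the second statement.

For the first, we may assume $r^*>0$ and $p^*>2/k$. Choose a coarse price $p\in[p^*/(1+\gamma),p^*]$, and let $q=\min\{\rho,S(p)\}\ge q^*$. Then $r\ge pq\ge(1-\gamma)r^*$, which suffices if $\rho>1/2$.

Suppose $\rho\le1/2$. From $pq\le g(q)\le p^*q^*$ we get $q\le(1+\gamma)q^*$. Concavity and $g(1)\ge0$ then give
$$g(q)\ge\frac{1-q}{1-q^*}\,r^*\ge(1-2\gamma\rho)\,r^*.$$
If $q=\rho$, apply (10). Otherwise $q=S(p)\in(0,1)$. Concavity of $g$ makes $P$ continuous at $q$, so $P(q)=p$ and $r\ge pq=g(q)$. ∎

*Proof of Theorem 1.1(b).* Bound the sum in Claim 5.1 by $|\mathcal C|/\zeta_0$, and take $\zeta_0=(\log n)/\sqrt{k\gamma}$. With Claim 5.2, the loss is
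$$O\big(\sqrt k\log^2n+\sqrt{k/\gamma}\,\log n+\gamma\rho k\big).\tag{11}$$
Choose $\gamma=\min\{1,(k\rho^2)^{-1/3}\}$. If $k\rho^2\ge1$, then $\sqrt{k/\gamma}=\gamma\rho k=k/n^{1/3}$. Otherwise both quantities are at most $\sqrt k$. ∎

*Proof of Theorem 1.3(b).* If $\rho\le1/e$, take $\gamma=1$. By Claim 5.2, the last term of (11) is absent, and the loss is $O(\sqrt k\log^2n)$.

Otherwise take $\gamma=\zeta_0=k^{-2/5}$. Let $\Phi=-\log S$, and let $t^*$ maximize the concave function $f(t)=\log R(e^t)=t-\Phi(e^t)$. We have $f'(t)=1-e^t\Phi'(e^t)$, and $\Phi'$ is nondecreasing. So, almost everywhere on the domain of $f$,
$$|f'(t)|\ge|1-e^{t-t^*}|\ge\tfrac12\min\{1,|t-t^*|\}.$$
For $x\le1/2$, the set $\{t:0<\zeta(e^t)\le x\}$ is therefore a union of at most two intervals of length $O(\sqrt x)$. It accounts for $O(1+\sqrt x/\gamma)$ coarse prices. Summing over dyadic values of $x$, the sum in Claim 5.1 is $O(\gamma^{-3/2}+|\mathcal C|)$. The two claims now give loss $O(k^{3/5}\log^2n)$. ∎

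## 6 Irregular distributions: proof of Theorem 1.4

Choose rates $0<s_-<\rho<s_+\le1$ and values $0<\ell_2<\ell_1<h_1<h_2\le1$. For $i=1,2$, let $D_i$ be the distribution on $\{0,\ell_i,h_i\}$ with sales rate $s_+$ on $(0,\ell_i]$ and $s_-$ on $(\ell_i,h_i]$. The two distributions have the same rates on
$$Q=(0,\ell_2]\cup(\ell_1,h_1].$$
We will arrange that $D_1$ calls for only the upper part of $Q$, and $D_2$ for only the lower part.

Consider the actual run on $D_i$, with the supply constraint in force. Let $u_i$ be the expected number of offers in $(\ell_1,h_1]$, divided by $n$. Let $v_i$ be the expected number of sales in $(0,\ell_2]$, divided by $k$.

**Claim 6.1.** *Every index strategy satisfies $(u_1-u_2)+(v_2-v_1)\le1$.*

*Proof.* Fix the seed and the tapes. By Lemma 3.1, at least one of the two realized differences is nonpositive. The other is at most $1$. Take expectations. ∎

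We also use a simple bound on the benchmark. If a fixed schedule of prices has expected demand at most $k$, the supply constraint costs it at most $\sqrt k$ in expectation, because demand has variance at most $k$.

*Proof of part (a).* Fix $\eta\in(0,1/2]$ with $(1+\eta)\rho_1\le1$, and let $d=\eta/3$. Take
$$s_\pm=(1\pm\eta)\rho,\qquad(\ell_2,\ell_1,h_1,h_2)=(1-3d,\,1-2d,\,1-d,\,1).$$
Constants below may depend on $\eta$.

Fix $i$ and drop the subscript. Let $s\mapsto\mu+\nu s$ be the line through $(s_-,hs_-)$ and $(s_+,\ell s_+)$. Then
$$\nu=\frac{\ell(1+\eta)-h(1-\eta)}{2\eta}\ge\frac14,\qquad \mu=\frac{(h-\ell)(1-\eta^2)\rho}{2\eta}\ge\frac\rho8.$$
Offering each of $\ell$ and $h$ to half of the agents earns $V-O(\sqrt k)$, where $V=n\mu+k\nu$. Treat the rounds after a sell-out as having $S=R=0$. Every strategy then satisfies
$$V-\mathrm{Revenue}=\nu\,(k-\mathbb E[\text{sales}])+\mathbb E\sum_{t=1}^n\big(\mu+\nu S(p_t)-R(p_t)\big).$$
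The summand is $(\ell-p)s_+$ on $(0,\ell]$, is $(h-p)s_-$ on $(\ell,h]$, and is $\mu$ otherwise. It is thus nonnegative, and it is $\Omega(\rho)$ outside the two intervals $(\ell-d,\ell]$ and $(h-d,h]$.

Suppose $V-\mathrm{Revenue}\le\beta k$ on both distributions. On either one, let $x_+$ and $x_-$ be the expected fractions of rounds spent in these two intervals. Then
$$x_++x_-=1-O(\beta),\qquad(1+\eta)x_++(1-\eta)x_-=1\pm O(\beta),$$
so both fractions are $\frac12\pm O(\beta)$. It follows that
$$u_1\ge\tfrac12-O(\beta),\qquad v_2\ge\tfrac{1+\eta}2-O(\beta),\qquad u_2,v_1=O(\beta).$$
Claim 6.1 forces $\beta=\Omega(1)$. The loss on one of the distributions is therefore $\Omega(k)-O(\sqrt k)$. ∎

*Proof of part (b).* Fix a small $\eta\in(0,1/2)$ and assume $\rho\le\eta$. Take
$$s_-=\eta\rho,\qquad s_+=\rho/\eta,\qquad(\ell_2,\ell_1,h_1,h_2)=(\eta/2,\,\eta,\,1/2,\,1).$$
Measure revenue in units of $\eta k/2$.

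Offer $\ell_i$ to $\lfloor\eta(1-\eta)n\rfloor$ agents and $h_i$ to $\lfloor(1-\eta)n\rfloor$ others. This schedule has expected demand at most $k$. On $D_i$ it earns $3(1-\eta)-o(1)$ units as $k\to\infty$.

On $D_1$, an index strategy earns at most $u_1$ units from prices above $\ell_1$, and at most $v_1+2(1-v_1)$ from the other prices. On $D_2$, it earns at most $u_2+2(1-u_2)$ from prices above $\ell_2$, and at most $v_2$ from the other prices. By Claim 6.1, the two revenues sum to at most
$$4+(u_1-u_2)+(v_2-v_1)\le5.$$
One of them is at most $5/2$. Taking $\eta$ small and then $k$ large completes the proof. ∎

## 7 Conclusions and open questions

For supply proportional to the number of agents, the exponent $2/3$ of [3] is the best an index strategy can achieve on regular distributions. With scarcer supply or a monotone hazard rate, better exponents are possible. No index strategy has sublinear loss on all distributions when $k/n$ is bounded away from $1$.

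Three questions remain. The first is the true size of the subpolynomial factors: our argument loses a logarithm at each step of a chain, and we do not know whether a strategy can exploit this. The second is the best constant in Theorem 1.4(b). The third is how much global information an index needs in order to match unrestricted strategies. Lemmas 3.1 and 3.2 can fail once indices read the current round or stock, and our lower bounds for index strategies do not cover that case.

## Appendix A: The square-root term

The following bound applies to all posted-price strategies. It translates a familiar multisecretary example (see [1, 5]) into virtual values.

**Lemma A.1.** *If $\rho\le1/4$ and $k$ is sufficiently large, there is a regular distribution on which every pricing strategy has loss $\Omega(\sqrt k)$.*

*Proof.* Let $g(0)=0$, and let $g$ have slopes $1,\frac12,0$ with breakpoints $\rho$ and $\rho+\rho/\sqrt k$. An agent with uniform quantile $q$ has value $g(q)/q$. Call her virtual value $g'(q)$ her *type*. By Myerson's theorem [14], the optimal auction earns the expected sum of the $k$ largest types. Since $R(p)\le g(S(p))$, a pricing strategy earns at most the expected sum of its buyers' types.

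With probability $\Omega(1)$, the first $\lfloor n/2\rfloor$ agents include between $k/2-\sqrt k$ and $k/2+\sqrt k$ agents of type $1$, and between $\sqrt k/4$ and $\sqrt k$ agents of type $\frac12$. Condition on any such history. By the central limit theorem, each of the following events for the remaining agents has probability $\Omega(1)$:

- At least $k/2+\sqrt k$ have type $1$. Then every sale to an agent of type $\frac12$ loses $\frac12$ against the optimum.
- At most $k/2-2\sqrt k$ have positive type. Then every unserved agent of type $\frac12$ loses $\frac12$ against the optimum.

Among the first $\lfloor n/2\rfloor$ agents, at least $\sqrt k/8$ of type $\frac12$ were served, or at least $\sqrt k/8$ were not. Either way, the conditional expected shortfall in total type is $\Omega(\sqrt k)$. The shortfall is nonnegative on all other histories. ∎
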